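# Tight Complexity and Critical Batch Sizes of Two Time-Scale Stochastic Gradient Descent Ascent for Nonconvex–Strongly-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent ascent (SGDA) with two constant learning rates is the basic method for min–max learning. For nonconvex–strongly-concave problems with condition number $\kappa$, its standard guarantee is $O(\kappa^3\epsilon^{-4})$ stochastic gradients, with batches of order $\kappa\epsilon^{-2}$. We determine the number of steps that optimally tuned SGDA needs at every batch size, up to absolute constants, for small $\epsilon$. The least number of stochastic gradients is of order $\kappa\epsilon^{-4}$, $\kappa^2\epsilon^{-4}$, or $\kappa^3\epsilon^{-4}$, according to whether stationarity is measured by the Moreau envelope, the game gradient, or the max function. Each order is attained with batch size one. It remains attainable up to a critical batch size of order $\epsilon^{-2}$, $\kappa\epsilon^{-2}$, or $\kappa^{3/2}\epsilon^{-2}$, respectively. The first order is optimal among all stochastic first-order algorithms. A short final stage with a larger batch makes SGDA optimal for the max function as well.

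## 1. Introduction

### 1.1 Background

Adversarial models are trained by solving
$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathcal Y} f(x,y)$$
from sampled gradients. The usual method is SGDA with a separate learning rate for each player (Heusel et al., 2017). Its finite-time theory centers on the case where $f$ is $\ell$-smooth, nonconvex in $x$, and $\mu$-strongly concave in $y$. We write $\kappa=\ell/\mu$.

Lin et al. (2020, 2025) proved that SGDA with a learning-rate ratio of order $\kappa^2$ needs $O(\kappa^3\epsilon^{-4})$ stochastic gradients if the batch size is of order $\kappa\epsilon^{-2}$. For batch size one, their bound is of order $\epsilon^{-5}$. They raised the question of whether large batches are needed, which Zhu et al. (2026) also list as open.

For alternating updates, single-sample bounds are known. They are $O(\kappa^3\epsilon^{-4})$ with a Lipschitz Hessian (Chen et al., 2021) and $O(\kappa^4\epsilon^{-4})$ under the Polyak–Łojasiewicz (PŁ) condition (Yang et al., 2022). Ha (2026) extended the latter bound to simultaneous updates and proved it tight for the PŁ class. That class is larger than the unconstrained strongly concave class, so his lower bound does not apply here.

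More elaborate algorithms have better guarantees. Smoothed-AGDA attains $O(\kappa^2\epsilon^{-4})$ (Yang et al., 2022). The double-loop method SAPD+ attains $O(\kappa\epsilon^{-4})$ for the Moreau envelope (X. Zhang et al., 2022). Lower bounds for general classes of algorithms were recently given by Zhou (2026) and S. Zhang et al. (2026).

For descent ascent itself, Li et al. (2022) showed that a learning-rate ratio of order $\kappa$ is necessary and locally sufficient. Mahdavinia et al. (2022) proved lower bounds without noise.

### 1.2 Motivation

Let $N(b)$ be the number of steps needed with batch size $b$. The total cost $bN(b)$ is the stochastic first-order oracle (SFO) complexity. In experiments on minimization with tuned learning rates, $N(b)$ falls like $1/b$ up to a critical batch size and then levels off (Shallue et al., 2019).

Locating this transition requires matching upper and lower bounds, with the learning rates tuned separately for each $b$. The results above do not provide them for SGDA. They also leave open whether the factor $\kappa^2$ between SGDA and SAPD+ comes from the algorithm or from its analysis. We settle both questions.

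### 1.3 Contribution

#### 1.3.1 Convergence of SGDA with every batch size

Theorem 3.1 analyzes simultaneous projected SGDA with any batch size and any learning-rate ratio of order at least $\kappa$. It requires no Lipschitz Hessian, no bound on the gradients or on $\mathcal Y$, and no regularity of the individual samples.

#### 1.3.2 Exact order of the number of steps and of the critical batch size

Let $\Delta$ bound the initial gap, and let $\sigma^2$ bound the variance. Theorems 3.2 and 3.3 establish the following orders from above and below.

| Stationarity measure | $N(b)$, in units of $\ell\Delta/\epsilon^2$ | Least SFO complexity | Critical batch size |
|---|---|---|---|
| Moreau envelope | $\kappa+\kappa\sigma^2/(b\epsilon^2)$ | $\kappa\ell\Delta\sigma^2/\epsilon^4$ | $\sigma^2/\epsilon^2$ |
| Game gradient | $\kappa+\kappa^2\sigma^2/(b\epsilon^2)$ | $\kappa^2\ell\Delta\sigma^2/\epsilon^4$ | $\kappa\sigma^2/\epsilon^2$ |
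| Max function | $\kappa^{3/2}+\kappa^3\sigma^2/(b\epsilon^2)$ | $\kappa^3\ell\Delta\sigma^2/\epsilon^4$ | $\kappa^{3/2}\sigma^2/\epsilon^2$ |

Our main concern is the noise-dependent terms. The noise-free terms serve to locate the critical batch sizes.

#### 1.3.3 Optimal SFO complexity

The first row shows that single-sample SGDA has the SFO complexity of SAPD+, which no algorithm can improve (Proposition 3.5). For the max function, the factor $\kappa^3$ is unavoidable with constant hyperparameters. Changing them once, near the end of the run, reduces it to the optimal factor $\kappa$ (Theorem 3.4).

#### 1.3.4 Proof technique

The usual analysis tracks the best response to $x_t$, which can move $\kappa$ times faster than $x_t$. We instead compare the random trajectory with a time shift of itself.

One inequality bounds the displacement of $y$ by that of $x$. A second bounds the displacement of $x$ by that of $y$ and the decrease of $f$. They can be combined once the learning-rate ratio exceeds a constant multiple of $\kappa$.

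For a noise-free flow and an infinitesimal shift, this is the stability argument of Brayton and Moser (1964). Using two time variables is in the spirit of Kružkov (1970). A finite shift lets us control the noise without third derivatives.

## 2. Mathematical Preliminaries

### 2.1 Assumptions

| Notation | Description |
|---|---|
| $\lvert\cdot\rvert$, $P_{\mathcal Y}$ | Euclidean norm, projection onto $\mathcal Y$ |
| $\Phi(x)$, $y^*(x)$ | $\max_{y\in\mathcal Y}f(x,y)$ and its maximizer |
| $\Phi^*$ | $\inf_x\Phi(x)$ |
| $M(x)$ | Moreau envelope $\min_u\{\Phi(u)+\ell\lvert u-x\rvert^2\}$ |
| $I_N$ | The integers $t$ with $N/2\le t<N$ |
| $\lesssim$, $\asymp$ | Inequality and equality up to absolute constants |

**Assumption 2.1.**

(A1) The set $\mathcal Y\subset\mathbb R^{d_y}$ is nonempty, closed, and convex. The function $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$ has an $\ell$-Lipschitz gradient, and each $f(x,\cdot)$ is $\mu$-strongly concave.

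(A2) The initial point has $y_0\in\mathcal Y$ and $[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-f(x_0,y_0)]\le\Delta$.

(A3) Conditionally on the past, each oracle call returns an unbiased estimate of $\nabla f$ at the query point, with mean squared error at most $\sigma^2$.

We use the following standard consequences of (A1); see Lin et al. (2020). The map $y^*$ is $\kappa$-Lipschitz. The function $\Phi$ is $\ell$-weakly convex and $2\kappa\ell$-smooth, with $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.

### 2.2 Two time-scale SGDA

**Algorithm 1.** Fix learning rates $\tau,\eta>0$ and a batch size $b$. At $z_t=(x_t,y_t)$, average $b$ oracle calls to obtain $\nabla f(z_t)+(\xi_t,\zeta_t)$, and set
$$x_{t+1}=x_t-\tau(\nabla_xf(z_t)+\xi_t),\qquad y_{t+1}=P_{\mathcal Y}\big(y_t+\eta(\nabla_yf(z_t)+\zeta_t)\big).$$

We write $\alpha=\tau/\eta$.

### 2.3 Performance measures

We consider the three usual measures of stationarity (Davis and Drusvyatskiy, 2019; Lin et al., 2020):
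$$
\begin{aligned}
S_1(z)&=|\nabla M(x)|,\\
S_2(z)&=\big(|\nabla_xf(z)|^2+\ell^2|y-P_{\mathcal Y}(y+\nabla_yf(z)/\ell)|^2\big)^{1/2},\\
S_3(z)&=|\nabla\Phi(x)|.
\end{aligned}
$$
Without constraints, $S_2=|\nabla f|$.

Fix $\ell,\mu,\Delta,\sigma,\epsilon$, and $b$. Let $N_j(b)$ be the least $N$ for which there are $\tau,\eta>0$ and a probability vector $(\pi_t)_{0\le t<N}$ such that
$$\sum_{t<N}\pi_t\,\mathbb E S_j(z_t)^2\le\epsilon^2 \tag{1}$$
on every instance satisfying Assumption 2.1, in every dimension. Thus both learning rates and the distribution of the output index are tuned optimally.

## 3. Main Results

### 3.1 Convergence analysis with constant learning rates

The following theorem is proved in Appendices A.2–A.4.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 2.1 hold, $\ell\eta\le c_0$, $\alpha\le c_0/\kappa$, and $b\ge1$.*

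*(i) If $\ell\tau N\ge1$, then*
$$\frac1N\sum_{t<N}\mathbb ES_1(z_t)^2\lesssim\frac{\Delta}{\tau N}+\frac{\ell\eta\sigma^2}{b}.$$

*(ii) If $\ell\tau N\ge1/\alpha$, then*
$$\frac1{|I_N|}\sum_{t\in I_N}\mathbb ES_2(z_t)^2\lesssim\frac{\Delta}{\tau N}+\frac{\ell\eta\sigma^2}{\alpha b}.$$

*(iii) If $\ell\tau N\ge1/\alpha$ and $\alpha\le c_0\kappa^{-3/2}$, then the bound in (ii) also holds for $S_3$.*

### 3.2 Relationship between batch size and number of steps

After tuning, these bounds cannot be improved (Appendix A.5). Put $(a_1,a_2,a_3)=(1,1,3/2)$.

**Theorem 3.2.** *There are absolute constants $\kappa_0,c>0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $\epsilon^2\le c\,\ell\Delta\kappa^{-3/2}$. For all $\sigma\ge0$, $b\ge1$, and $j\in\{1,2,3\}$,*
$$N_j(b)\asymp\frac{\ell\Delta}{\epsilon^2}\left(\kappa^{a_j}+\frac{\kappa^j\sigma^2}{b\epsilon^2}\right).$$

The noise-dependent lower bounds hold even for the best iterate chosen in hindsight (Remark A.5).

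### 3.3 Existence of a critical batch size

**Theorem 3.3.** *Under the conditions of Theorem 3.2, let $\sigma\ge\epsilon$ and*
$$b_j^\star=\kappa^{\,j-a_j}\sigma^2/\epsilon^2 .$$
*For $1\le b\le b_j^\star$, the SFO complexity is $bN_j(b)\asymp\kappa^j\ell\Delta\sigma^2/\epsilon^4$. For $b\ge b_j^\star$, we have $N_j(b)\asymp\kappa^{a_j}\ell\Delta/\epsilon^2$, so the SFO complexity grows in proportion to $b$.*

*Proof.* Theorem 3.2 reads $N_j(b)\asymp\kappa^{a_j}\ell\Delta\epsilon^{-2}(1+b_j^\star/b)$. ∎

### 3.4 Optimal SFO complexity by one increase of the batch size

**Algorithm 2.** Let $C$ be a sufficiently large absolute constant.

1. Set $\ell\eta=\min\{c_0,b\epsilon^2/(C\sigma^2)\}$, $\tau=c_0\eta/\kappa$, and $N=\lceil C\Delta/(\tau\epsilon^2)\rceil$. Run Algorithm 1 with batch size $b$ for a number of steps drawn uniformly from $\{0,\dots,N-1\}$.
2. Continue for $n=\lceil16\kappa^2\rceil$ steps with $\eta=1/(4\ell)$, $\tau=1/(16\kappa^2\ell)$, and batch size $b'=\lceil C\kappa\sigma^2/\epsilon^2\rceil$. Return the iterate $\hat x$ of this stage at a uniformly random index in $I_n$.

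**Theorem 3.4.** *Let Assumption 2.1 hold, $\epsilon^2\le\ell\Delta$, and $1\le b\le\sigma^2/\epsilon^2$. Then $\mathbb E|\nabla\Phi(\hat x)|^2\le\epsilon^2$, and Algorithm 2 makes*
$$O\left(\frac{\kappa\ell\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^3\sigma^2}{\epsilon^2}\right)$$
*oracle calls.*

The proof is in Appendix A.6. Earlier conversions between stationarity measures solve auxiliary problems (Lin et al., 2020; Yang et al., 2022). Here both stages are SGDA on $f$ itself.

The first term dominates when $\epsilon^2\le\ell\Delta/\kappa^2$, and it is optimal by the next proposition. In view of Zhou (2026) and S. Zhang et al. (2026), we claim no priority for this lower bound. Appendix A.7 gives a short proof in our setting.

**Proposition 3.5.** *Let $\kappa\ge8$ and $\epsilon^2\le c\,\ell\Delta$ for a small absolute constant $c$. Any randomized algorithm that guarantees $\mathbb ES_1^2\le\epsilon^2$, or $\mathbb ES_3^2\le\epsilon^2$, under Assumption 2.1 needs $\Omega(\kappa\ell\Delta\sigma^2/\epsilon^4)$ oracle calls.*

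## 4. Conclusion

We determined the step complexity of two time-scale SGDA at every batch size for three stationarity measures. Large batches are never needed to attain its least SFO complexity. They give a linear speedup up to a critical size that depends on the measure. SGDA is sample-optimal for the Moreau envelope, and one change of hyperparameters makes it sample-optimal for the max function.

The matching bounds concern small $\epsilon$ and large $\kappa$, and we have not optimized the absolute constants. The analysis relies on strong concavity, so it does not directly cover neural discriminators.

## A. Appendix

### A.1 Conventions

Dividing $f$ and the oracle by $\ell$, and multiplying the learning rates by $\ell$, leaves the iterates unchanged. Hence we take $\ell=1$ and $\mu=1/\kappa$.

Write $g=\nabla_xf$, $h=\nabla_yf$, $g_t=g(z_t)$, and $h_t=h(z_t)$. Let $\mathcal F_t$ be the history before the batch at $z_t$ is drawn. All iterates have finite second moments. Define
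$$\|z\|^2=|x|^2+\alpha|y|^2,\qquad G(z)=(x-\tau g(z),\,y+\eta h(z)),\qquad e_t=(-\tau\xi_t,\eta\zeta_t).$$
Inner products of pairs $(x,y)$ are those of $\|\cdot\|$. The projection $\Pi$ onto $\mathbb R^{d_x}\times\mathcal Y$ is nonexpansive for $\|\cdot\|$, and $z_{t+1}=\Pi(G(z_t)+e_t)$.

In all upper bounds, $\eta\le1/4$ and $\alpha\le\mu$. With $D=\eta\sigma^2/b$, the noise is conditionally centered and
$$\mathbb E[\tau|\xi_t|^2+\eta|\zeta_t|^2\mid\mathcal F_t]\le D,\qquad \mathbb E[\|e_t\|^2\mid\mathcal F_t]\le\tau D .$$

The *anchor* of $z=(x,y)$ is $w=(u,v)$, where $u$ attains $M(x)$ and $v=y^*(u)$. Put
$$R(z)=|x-u|^2+\mu|y-v|^2 .$$
Then $\nabla\Phi(u)=\nabla M(x)=2(x-u)$, so $S_1^2\le4R$. Also $\|z-w\|^2\le R(z)$ and
$$w=\Pi\big(G(w)+(\tau\nabla\Phi(u),0)\big). \tag{2}$$

For the anchor of $z_0$, we have $|x_0-u|^2\le\Phi(x_0)-\Phi(u)\le\Delta$ and $f(x_0,v)\ge\Phi(u)+\frac32|x_0-u|^2\ge\Phi^*$. By strong concavity, both $v$ and $y_0$ lie within $\sqrt{2\Delta/\mu}$ of $y^*(x_0)$. Thus
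$$R(z_0)\le9\Delta,\qquad \Phi(u)-\Phi^*\le\Delta. \tag{3}$$

The lemmas below do not use (A2). They therefore also apply, conditionally on $\mathcal F_i$, to the run restarted at time $i$.

### A.2 Lemmas

**Lemma A.1.** *For all $z,z'$,*
$$\|G(z)-G(z')\|^2\le\|z-z'\|^2+3\tau|x-x'|^2-\tau\mu|y-y'|^2 .$$

*Proof.* Let $\delta$ denote the difference between values at $z$ and $z'$. Define
$$
\begin{aligned}
B_1&=f(x,y)-\langle h(z),\delta y\rangle-f(x,y'),\\
B_2&=f(x',y')+\langle h(z'),\delta y\rangle-f(x',y).
\end{aligned}
$$
Adding the smoothness lower bounds for $f(\cdot,y)$ around $x$ and for $f(\cdot,y')$ around $x'$ gives
$$\langle\delta g,\delta x\rangle-\langle\delta h,\delta y\rangle\ge-|\delta x|^2+B_1+B_2 .$$

Put $q=h(x,y)-h(x,y')$. Strong concavity gives $B_1,B_2\ge\frac\mu2|\delta y|^2$, and smooth concavity gives $B_1\ge\frac12|q|^2$. Hence $B_1+B_2\ge\frac34\mu|\delta y|^2+\frac14|q|^2$.

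Also $|\delta g|^2\le|\delta x|^2+|\delta y|^2$ and $|\delta h|^2\le2|q|^2+2|\delta x|^2$. Therefore
$$
\begin{aligned}
\|\delta G\|^2-\|\delta z\|^2&=-2\tau(\langle\delta g,\delta x\rangle-\langle\delta h,\delta y\rangle)+\tau^2|\delta g|^2+\tau\eta|\delta h|^2\\
&\le\tau\big[(2+\tau+2\eta)|\delta x|^2-(\tfrac32\mu-\tau)|\delta y|^2-(\tfrac12-2\eta)|q|^2\big].
\end{aligned}
$$
Now use $\eta\le1/4$ and $\tau\le\mu/4$. ∎

**Lemma A.2.** *Let $0\le t\le2/\tau$.*

*(i) If $w=(u,v)$ is the anchor of $z_0$, then*
$$\mathbb E\|z_t-w\|^2+\tau\mu\sum_{s<t}\mathbb E|y_s-v|^2\lesssim R(z_0)+D.$$

*(ii) The noise-free iterate $\tilde z_t=(\Pi G)^t(z_0)$ satisfies $\mathbb E\|z_t-\tilde z_t\|^2\lesssim t\tau D$.*

*Proof.* Equation (2), Young's inequality, and Lemma A.1 give
$$\mathbb E\|z_{s+1}-w\|^2+\tau\mu\,\mathbb E|y_s-v|^2\le(1+\tau)(1+3\tau)\mathbb E\|z_s-w\|^2+2\tau|\nabla\Phi(u)|^2+\tau D .$$
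Likewise, $\mathbb E\|z_{s+1}-\tilde z_{s+1}\|^2\le(1+3\tau)\mathbb E\|z_s-\tilde z_s\|^2+\tau D$. Iterating proves both claims. ∎

We next bound the regret of each player relative to the common sequence
$$P_t=f(x_t,y_{t+1})-\tfrac12|y_{t+1}-y_t|^2 .$$
For $i<j$, put $r_{ij}=(y_i-y_j)/\eta+\sum_{t=i}^{j-1}\zeta_t$. Then
$$\mathbb E|r_{ij}|^2\le2\eta^{-2}\mathbb E|y_i-y_j|^2+2(j-i)D/\eta. \tag{4}$$

**Lemma A.3.** *Let $u$ and $v\in\mathcal Y$ be square-integrable, with $u$ being $\mathcal F_i$-measurable. The vector $v$ may depend on the whole trajectory. With all sums over $i\le t<j$,*
$$\sum_t\mathbb E[P_t-f(u,y_{t+1})]\le\frac{\mathbb E[|x_i-u|^2-|x_j-u|^2]}{2\tau}+\sum_t\mathbb E\Big[\frac{|x_{t+1}-x_t|^2}{2\tau}+|x_t-u|^2\Big], \tag{5}$$
$$\sum_t\mathbb E\Big[f(x_t,v)-P_t+\frac\mu2|y_t-v|^2\Big]\le\mathbb E\langle r_{ij},y_i-v\rangle+(j-i)D. \tag{6}$$

*Proof.* Smoothness and $|g(x_t,y_{t+1})-g_t|\le|y_{t+1}-y_t|$ give
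$$P_t-f(u,y_{t+1})\le\langle g_t,x_t-u\rangle+|x_t-u|^2 .$$
Expanding $|x_{t+1}-u|^2$ and summing yields (5).

For (6), let $d=y_{t+1}-y_t$. Strong concavity and smoothness give
$$f(x_t,v)-P_t+\tfrac\mu2|y_t-v|^2\le\langle h_t,v-y_{t+1}\rangle+|d|^2 .$$
The projection inequality gives
$$\langle h_t,v-y_{t+1}\rangle\le\frac{|y_t-v|^2-|y_{t+1}-v|^2-|d|^2}{2\eta}+\langle\zeta_t,y_t-v\rangle+\langle\zeta_t,d\rangle .$$
Bound the last term by $\eta|\zeta_t|^2+|d|^2/(4\eta)$. The total coefficient of $|d|^2$ is then $1-1/(4\eta)\le0$.

Finally, sum over $t$. Use $\mathbb E\langle\zeta_t,y_t-y_i\rangle=0$ and $|y_i-v|^2-|y_j-v|^2\le2\langle y_i-y_j,y_i-v\rangle$. ∎

For an integer $H\ge1$, write $\theta=\tau H$. For $t\ge H$, we have the identity
$$Hg_t=-\frac{x_t-x_{t-H}}\tau-\sum_{k=1}^H\xi_{t-k}+\sum_{k=1}^H(g_t-g_{t-k}).$$
It implies
$$\mathbb E|g_t|^2\lesssim\frac{\mathbb E|x_t-x_{t-H}|^2}{\theta^2}+\frac D\theta+\frac1H\sum_{k=1}^H\mathbb E|z_t-z_{t-k}|^2. \tag{7}$$

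The following is the main estimate.

**Lemma A.4.** *There is an absolute constant $c_1\in(0,1/4]$ with the following property. Suppose that $\max\{\theta,1/H,\kappa\alpha\}\le c_1$ and $n\ge H$. Let $(u,v)$ be the anchor of $z_0$. Then, for $1\le k\le H$,*
$$\sum_{t=k}^n\mathbb E\big[|x_t-x_{t-k}|^2+\mu|y_t-y_{t-k}|^2\big]\lesssim\tau H^2(\Phi(u)-\Phi^*)+\frac{R(z_0)+D}\tau+nD .$$

*Proof.* No implied constant in this proof depends on $c_1$. Put $B=R(z_0)+D$, and set $z_t=z_0$ for $t<0$. Define
$$X_k=\sum_{t=1}^n\mathbb E|x_t-x_{t-k}|^2,\qquad X=\max_{k\le H}X_k,\qquad\bar X=\frac1H\sum_{k=1}^HX_k,$$
and define $Y_k,Y,\bar Y$ in the same way.

The triangle inequality gives $X_k\le2X_j+2X_{|k-j|}$. Averaging over $1\le j\le H$ gives $X\le6\bar X$, and similarly $Y\le6\bar Y$. Also put
$$K_t=\frac1H\sum_{k=1}^H\mathbb E\|z_t-z_{t-k}\|^2 .$$

*Step 1: bounding $Y$ by $X$.* Let $t\ge H$ and $t-H\le s<t$. Nonexpansiveness of $\Pi$ and centering of the noise give
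$$\mathbb E\|z_{t+1}-z_{s+1}\|^2\le\mathbb E\|G(z_t)-G(z_s)\|^2+2\tau D-2\mathbb E\langle e_s,G(z_t)\rangle .$$

The last term need not vanish, because $z_t$ depends on $e_s$. We bound its sum over $s$. The point $\tilde z=(\Pi G)^H(z_{t-H})$ is $\mathcal F_{t-H}$-measurable. Hence Cauchy–Schwarz and Lemmas A.1 and A.2(ii) give
$$\Big|\sum_s\mathbb E\langle e_s,G(z_t)\rangle\Big|=\Big|\mathbb E\Big\langle\sum_se_s,\,G(z_t)-G(\tilde z)\Big\rangle\Big|\lesssim H\tau D .$$
Averaging over $s$ and applying Lemma A.1, we obtain
$$K_{t+1}\le K_t+\frac\tau H\sum_{k=1}^H\mathbb E\big[3|x_t-x_{t-k}|^2-\mu|y_t-y_{t-k}|^2\big]+O(\tau D).$$

Sum this over $H\le t<n$. By Lemma A.2(i), both $K_H$ and the terms of $\tau\mu\bar Y$ with $t<H$ are $O(B)$. The term of $\tau\mu\bar Y$ with $t=n$ is at most $\eta\mu K_n\le K_n/4$. Therefore
$$K_n/\tau+\mu Y\lesssim X+B/\tau+nD. \tag{8}$$

*Step 2: bounding $X$ by $Y$.* Fix $1\le p\le H$. We sum the identity
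$$P_t-P_s=[P_t-f(x_s,y_{t+1})]+[f(x_s,y_{t+1})-P_s]$$
over all $0\le s\le t<n$ with $t-s<p$.

For each $s$, apply (5) with comparator $x_s$. The first brackets contribute at most
$$-\frac1{2\tau}\sum_{t=p}^n\mathbb E|x_t-x_{t-p}|^2+\frac{HX_1}{2\tau}+HX .$$
The sum here is at least $X_p-O(HB)$, by Lemma A.2(i).

For each $t$, apply (6) with comparator $y_{t+1}$, followed by Young's inequality. The second brackets contribute at most $2Y_p/\eta+2nHD$.

Now average over $p$. The terms $P_t-P_s$ telescope, and we get
$$\bar X\le O(HB)+HX_1+2\theta X+4\alpha Y+4\theta nD+\frac{2\tau}H(Q_0-Q_1), \tag{9}$$
where
$$Q_0=\sum_{k=1}^H(H-k)\sum_{t=0}^{k-1}\mathbb EP_t,\qquad Q_1=\sum_{k=1}^H(H-k)\sum_{t=n-k}^{n-1}\mathbb EP_t .$$

*Step 3: the boundary terms.* Let $W=\sum_{k=1}^Hk(H-k)\le H^3$. Inequality (5) with comparator $u$, together with $f(u,y_{t+1})\le\Phi(u)$ and Lemma A.2(i), gives
$$Q_0\le W\Phi(u)+O\big(H^2(B+X_1)/\tau\big).$$

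The weight of $\mathbb EP_{n-k}$ in $Q_1$ is $W_k=(H-k)(H-k+1)/2$, and $\sum_kW_k=W$. Let $\bar x=\sum_kW_kx_{n-k}/W$ and $\bar v=y^*(\bar x)$. Smoothness around $\bar x$ gives
$$\sum_kW_k\,\mathbb Ef(x_{n-k},\bar v)\ge W\Phi^*-\tfrac12\sum_kW_k\,\mathbb E|x_{n-k}-\bar x|^2\ge W\Phi^*-H^3K_n .$$

Apply (6) on $[n-k,n)$ with comparator $\bar v$, multiply by $H-k$, and sum over $k$. Since $W_k\ge(H-k)^2/2$,
$$(H-k)\langle r_{n-k,n},y_{n-k}-\bar v\rangle\le\tfrac\mu2W_k|y_{n-k}-\bar v|^2+\kappa|r_{n-k,n}|^2 .$$
The first term on the right cancels against the left side of (6). By (4),
$$Q_1\ge W(\Phi^*-D)-H^3K_n-\frac{2\kappa HK_n}{\alpha\eta^2}-\frac{2\kappa H^2D}\eta .$$
Consequently,
$$\frac\tau H(Q_0-Q_1)\lesssim\tau H^2(\Phi(u)-\Phi^*)+HB+HX_1+(\theta^2+\kappa\alpha)\frac{K_n}\tau. \tag{10}$$

*Step 4: conclusion.* We have $X_1\le\tau^2\sum_{t<n}\mathbb E|g_t|^2+n\tau D$. For $t<H$, Lemma A.2(i) gives $\mathbb E|g_t|^2\lesssim B/\alpha$. For $t\ge H$, use (7). Since $\tau\le\alpha$, it follows that
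$$HX_1\lesssim(1/H+\theta)X+\alpha Y+B/\tau+nD .$$
Together with (9) and (10), this yields
$$X\lesssim\tau H^2(\Phi(u)-\Phi^*)+B/\tau+nD+c_1(X+\mu Y+K_n/\tau).$$
Insert (8), and choose $c_1$ small enough to absorb the multiple of $X$ on the right. This bounds $X$, and (8) then bounds $\mu Y$. ∎

### A.3 Proof of Theorem 3.1(i)

Take $c_0$ sufficiently small relative to $c_1$, and let $H=\lfloor c_1/\tau\rfloor$. Then Lemma A.4 applies, and $\theta\asymp1$.

Let $w=(u,v)$ be the anchor of $z_i$. For $t\ge i$, put
$$d=x_i-u,\qquad V_t=|x_t-x_i|^2+\mu|y_t-y_i|^2 .$$
Equation (2) and Lemma A.1 give
$$
\begin{aligned}
\frac{\mathbb E\|z_{t+1}-w\|^2-\mathbb E\|z_t-w\|^2}{\tau}\le{}&\mathbb E\big[3|x_t-u|^2-4\langle d,x_t-u\rangle-\mu|y_t-v|^2\big]\\
&+4\tau\,\mathbb E\big[|d||z_t-w|+|d|^2\big]+D .
\end{aligned}
$$
The first expectation is bounded using
$$
\begin{aligned}
3|x_t-u|^2-4\langle d,x_t-u\rangle&\le-\tfrac12|d|^2+5|x_t-x_i|^2,\\
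-|y_t-v|^2&\le-\tfrac12|y_i-v|^2+|y_t-y_i|^2 .
\end{aligned}
$$
The term with the factor $4\tau$ is $O(\kappa\tau)\,\mathbb E[R(z_i)+V_t]$, and $\kappa\tau\le c_0^2$. Hence the right side is at most $-\frac14\mathbb ER(z_i)+6\mathbb EV_t+D$.

Sum over $i\le t<i+H$, and use
$$\|z_{i+H}-w\|^2-\|z_i-w\|^2\ge-2\sqrt{V_{i+H}R(z_i)}\ge-\frac\theta8R(z_i)-\frac8\theta V_{i+H}.$$
This gives
$$\mathbb ER(z_i)\lesssim\mathbb EV_{i+H}+\frac1H\sum_{t=i}^{i+H-1}\mathbb EV_t+D .$$

Now sum over $i<N$, and apply Lemma A.4 with $n=N+H$. By (3) and $\tau N\ge1$,
$$\frac1N\sum_{i<N}\mathbb ER(z_i)\lesssim\frac\Delta{\tau N}+D. \tag{11}$$
The claim follows from $S_1^2\le4R$. ∎

### A.4 Proof of Theorem 3.1(ii) and (iii)

Put $\Lambda=\Delta/(\tau N)+D/\alpha$. Let $\bar{\mathbb E}$ denote expectation together with averaging over $t\in I_N$.

*Step 1: a good restart time.* By (11), some deterministic $i_0\le N/4$ satisfies $\mathbb ER(z_{i_0})\lesssim\Delta/(\tau N)+D$.

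Let $J=\lfloor1/\tau\rfloor$. Using the anchor of $z_t$ in the definition of $M(x_{t+k})$, Lemma A.2(i) gives
$$\mathbb EM(x_{t+k})\le\mathbb EM(x_t)+O(\mathbb ER(z_t)+D)\qquad(0\le k\le J).$$
By (11), the sum of $\mathbb ER(z_t)$ over the $t<N$ in some residue class modulo $J$ is $O(\Delta+\tau ND)$. Go from $0$ to $i_0$ through that class in jumps of length at most $J$. This gives
$$\mathbb EM(x_{i_0})-\Phi^*\lesssim\Delta+\tau ND .$$

*Step 2: short displacements.* Let $H=\lceil\sqrt\alpha/\tau\rceil$. For small $c_0$, we have
$$\sqrt\alpha\le\theta\le2\sqrt\alpha\le c_1,\qquad 1/c_1\le H\le N/4 .$$
Apply Lemma A.4 from time $i_0$ with $n=2N$, noting that $\Phi(u)\le M(x_{i_0})$. Since $\tau N\ge1/\alpha$, the expectation of its right side is $O(\alpha N\Lambda)$. Hence
$$\bar{\mathbb E}\big[|x_{t+k}-x_t|^2+\mu|y_{t+k}-y_t|^2\big]\lesssim\alpha\Lambda\qquad(-H\le k\le H+1), \tag{12}$$
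where the case $k=H+1$ follows from the triangle inequality. Inserting (12) into (7) gives
$$\bar{\mathbb E}|g_t|^2\lesssim\Lambda. \tag{13}$$

*Step 3: a symmetric window.* Let $\bar x_t$ be the average of $x_{t-H},\dots,x_{t+H}$, and let $\bar r_t=r_{t-H,t+H+1}/(2H+1)$. We have
$$x_{t+k}+x_{t-k}-2x_t=-\tau\sum_{i=0}^{k-1}(g_{t+i}-g_{t-1-i}+\xi_{t+i}-\xi_{t-1-i}).$$
Thus (12) gives $\bar{\mathbb E}|\bar x_t-x_t|^2\lesssim\theta^2\kappa\alpha\Lambda+\theta D$. Using also (4), $\eta H\ge\alpha^{-1/2}$, and $D\le\alpha\Lambda$, we get
$$\bar{\mathbb E}\big[|\bar x_t-x_t|^2+|\bar r_t|^2\big]\lesssim(\kappa\alpha^2+\alpha^{3/2})\Lambda. \tag{14}$$

*Step 4: the maximizing player.* We treat two choices together:

- $m=1$ and $v=\arg\max_{y\in\mathcal Y}\{f(x_t,y)-\frac12|y-y_t|^2\}$;
- $m=\mu$ and $v=y^*(x_t)$.

In both cases, the optimality condition and strong concavity imply
$$f(x_t,v)-f(x_t,y)\ge\tfrac m4|v-y_t|^2-m|y-y_t|^2\qquad(y\in\mathcal Y).$$
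The function $f(\cdot,v)-f(\cdot,y_{s+1})$ is $2$-smooth. Expanding it around $x_t$ gives
$$
\begin{aligned}
f(x_s,v)-P_s\ge{}&\tfrac m4|v-y_t|^2-m|y_{s+1}-y_t|^2+\langle g(x_t,v)-g_t,\,x_s-x_t\rangle\\
&-|y_{s+1}-y_t||x_s-x_t|-|x_s-x_t|^2 .
\end{aligned}
$$

Average over $t-H\le s\le t+H$. The inner product then becomes at least $-|v-y_t||\bar x_t-x_t|$. By (6) and (12),
$$m\,\bar{\mathbb E}|v-y_t|^2\lesssim(m\kappa+\sqrt\kappa)\alpha\Lambda+\bar{\mathbb E}\big[|v-y_t|(|\bar x_t-x_t|+|\bar r_t|)+|\bar r_t||y_{t-H}-y_t|\big].$$
Young's inequality, (12), and (14) now yield
$$\bar{\mathbb E}|v-y_t|^2\lesssim\Big(\kappa\alpha+\frac{\sqrt\kappa\,\alpha}m+\frac{\kappa\alpha^2+\alpha^{3/2}}{m^2}\Big)\Lambda. \tag{15}$$

For $m=1$, the right side of (15) is $O(\Lambda)$. Moreover $v=P_{\mathcal Y}(y_t+h(x_t,v))$, so $|y_t-P_{\mathcal Y}(y_t+h_t)|\le2|v-y_t|$. Together with (13), this proves (ii).

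For $m=\mu$ and $\alpha\le\kappa^{-3/2}$, the right side of (15) is again $O(\Lambda)$. Since $|\nabla\Phi(x_t)|\le|g_t|+|v-y_t|$, this proves (iii). ∎

### A.5 Proof of Theorem 3.2

**Upper bounds.** Take $\alpha=c_0\kappa^{-a_j}$ and, for a large absolute constant $C$,
$$\eta=\min\Big\{c_0,\frac{b\epsilon^2}{C\sigma^2}\Big\}\quad(j=1),\qquad\eta=\min\Big\{c_0,\frac{\alpha b\epsilon^2}{C\sigma^2}\Big\}\quad(j=2,3).$$
Let $N=\lceil C\Delta/(\tau\epsilon^2)\rceil$. The assumption on $\epsilon$ ensures $\tau N\ge1/\alpha$, so Theorem 3.1 gives (1). In each case $1/\tau\lesssim\kappa^{a_j}+\kappa^j\sigma^2/(b\epsilon^2)$.

**Lower bounds.** Suppose that $(\tau,\eta,\pi,N)$ satisfies (1). Put
$$T=\frac\Delta{16\tau\epsilon^2}.$$
By taking $c$ small, we may assume that $\tau T$ exceeds any given absolute constant. The instances below are unconstrained and noise-free unless stated otherwise.

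*Step 1: a long slope.* Let $f(x,y)=\varphi(x)-\mu y^2/2$ and $z_0=0$. The derivative $\varphi'$ equals $-2\epsilon$ for $x\le\Delta/(4\epsilon)$. It then increases with slope one until it reaches zero, where it stays.

The initial gap is $\Delta/2+2\epsilon^2\le\Delta$. For $t\le T$, we have $x_t=2\epsilon\tau t\le\Delta/(8\epsilon)$, and all three measures equal $2\epsilon$. Therefore
$$\sum_{t>T}\pi_t\ge\tfrac34,\qquad N>T. \tag{16}$$
In particular, no instance can have $\mathbb ES_j(z_t)^2>2\epsilon^2$ for all $t>T$.

*Step 2: stability.* As in Li et al. (2022), we use quadratics to restrict the learning rates. Identify $\mathbb R^2$ with $\mathbb C$, and take
$$f(x,y)=-\tfrac a2|x|^2+\tfrac12\langle x,y\rangle-\tfrac m2|y|^2,\qquad(a,m)\in\{(0,\tfrac12),(\tfrac12,\mu)\}.$$
Here $\Phi$ has curvature at least $1/2$, and the singular values of the Hessian of $f$ lie in $[1/8,1]$. Hence every $S_j\ge|x|/8$. The iteration matrix is
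$$\begin{pmatrix}1+\tau a&-\tau/2\\ \eta/2&1-\eta m\end{pmatrix}.$$

Suppose that $\eta\ge12$, and take $(a,m)=(0,\frac12)$. The trace is at most $-4$, so some eigenvalue has $|\lambda|\ge2$. Start at a corresponding eigenvector with $|z_0|^2=\Delta$, which satisfies (A2).

Since $(1-\lambda)x_0=\tau y_0/2$, for $t>T$ we have
$$|x_t|\ge\max\{|x_0|,\,2^{t-1}\tau|y_0|/3\}\ge\sqrt{\Delta/2}.$$
This contradicts Step 1. Hence $\eta<12$, and so $\eta\mu\le1/2$ for large $\kappa$.

Now take $(a,m)=(\frac12,\mu)$. The determinant is $1+\tau/2-\eta\mu+\tau\eta(\frac14-\frac\mu2)$. If it is at least one, some eigenvalue has $|\lambda|\ge1$.

The corresponding eigenvector satisfies $\eta x_0/2=(\lambda-1+\eta\mu)y_0$, so $|y_0|\le\kappa|x_0|/2$. Scaling it to $|x_0|^2=\Delta/\kappa$ satisfies (A2) and gives $|x_t|^2\ge\Delta/\kappa$ for all $t$. This again contradicts Step 1.

The determinant is therefore less than one, and
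$$\eta<12,\qquad\tau<2\eta\mu,\qquad\tau<8\mu. \tag{17}$$
Together with (16), this proves $N\gtrsim\kappa\Delta/\epsilon^2$.

*Step 3: the noise floor.* Let $f(x,y)=xy/4-\mu y^2/2$ on $\mathbb R^2$, with $z_0=0$. Each oracle call adds independent $\mathcal N(0,\sigma^2)$ noise to $\nabla_yf$. In the coordinates $(x,\sqrt\alpha\,y)$, the iteration matrix is
$$A=\begin{pmatrix}1&-\omega\\ \omega&1-\gamma\end{pmatrix},\qquad\omega=\frac{\sqrt{\tau\eta}}4,\qquad\gamma=\eta\mu .$$
The second coordinate receives noise of variance $\nu=\tau\eta\sigma^2/b$. By (17), $2\omega^2\le\gamma\le1/2$.

We first bound the powers of $A$. Let its eigenvalues satisfy $|\lambda_1|\ge|\lambda_2|$. The numbers $1-\lambda_i$ have sum $\gamma$ and product $\omega^2$. Hence $|\lambda_2|\le\sqrt{\det A}\le1-\gamma/4$. Considering real and nonreal eigenvalues separately gives
$$|\lambda_1|\le1-\min\{\gamma/4,\omega^2/\gamma\}\le1-\tau/8 .$$
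Moreover, $\|A-I\|_F^2=2\omega^2+\gamma^2$ and $\sum_i|1-\lambda_i|^2\ge2\omega^2$. So the off-diagonal entry of the Schur form of $A$ has modulus at most $\gamma$. It follows that
$$\|A^t\|_{\rm op}\le|\lambda_1|^t+\gamma|\lambda_1|^{(t-1)/2}\sum_{i\ge0}|\lambda_2|^{i/2}\le9e^{-\tau(t-1)/16}.$$
In particular, $\|A^t\|_{\rm op}^2\le1/8$ for $t>T$.

The solution of $\Sigma=A\Sigma A^\top+\operatorname{diag}(0,\nu)$ is
$$\Sigma_{22}=\frac\nu{(\gamma-\omega^2)(2-\gamma+\omega^2/2)},\qquad\Sigma_{11}=\Big(1-\frac{\gamma-\omega^2}2\Big)\Sigma_{22},\qquad\Sigma_{12}=\frac\omega2\Sigma_{22}.$$
Thus $\Sigma_{22}\ge\nu/(2\gamma)$ and $\frac34\Sigma_{22}\le\Sigma_{11}\le\Sigma_{22}$.

The covariance at time $t$ is $\Sigma-A^t\Sigma(A^t)^\top$. For $t>T$, both of its diagonal entries are at least $\Sigma_{22}/2$. Hence
$$\mathbb Ex_t^2\ge\frac{\kappa\tau\sigma^2}{4b},\qquad\mathbb Ey_t^2\ge\frac{\kappa\eta\sigma^2}{4b}\ge\frac{\kappa^2\tau\sigma^2}{8b}.$$

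On this instance, $S_1\ge2|x|/3$, $S_2\ge|y|/4$, and $S_3=\kappa|x|/16$. So $\mathbb ES_j(z_t)^2\gtrsim\kappa^j\tau\sigma^2/b$ for all $t>T$. Step 1 forces $\kappa^j\tau\sigma^2/b\lesssim\epsilon^2$, and (16) gives
$$N\gtrsim\frac{\kappa^j\Delta\sigma^2}{b\epsilon^4}.$$

*Step 4: the remaining term for $j=3$.* If $\tau\le\mu^{3/2}$, then (16) gives $N\gtrsim\kappa^{3/2}\Delta/\epsilon^2$. Suppose instead that $\tau>\mu^{3/2}$. By (17), taking $\kappa_0$ large makes $\alpha$ and $\omega$ as small as we wish, and $\omega/\gamma=\kappa\sqrt\alpha/4$ as large as we wish.

Let $q=\sqrt\Delta/2$, $\mathcal Y=[0,\infty)$, and
$$f(x,y)=\varphi(x)+\tfrac14xy-\tfrac\mu2y^2,\qquad\varphi'(x)=-\big(q-\tfrac12(|x|-q)_+\big)_+ .$$
The total decrease of $\varphi$ is $4q^2=\Delta$. Hence every start $(x_0,0)$ with $x_0\le0$ satisfies (A2).

From such a start, $y_t$ stays at zero until $x_t$ becomes positive. The map $x\mapsto x-\tau\varphi'(x)$ is an increasing bijection of $\mathbb R$ that never decreases its argument. Pulling back $0$ under this map, we obtain for each integer $t_0\ge0$ an admissible start with $z_{t_0}=(0,0)$.

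From time $t_0$, consider the linear recursion obtained by setting $\varphi'=-q$ and omitting the projection. Put
$$E=4\sqrt\alpha\,q,\qquad p_k=\sqrt\alpha\,y_{t_0+k}-E,\qquad d_k=p_{k+1}-p_k .$$
Then $p_0=-E$, $d_0=0$, and
$$d_{k+1}=(1-\gamma)d_k-\omega^2p_k,\qquad\omega x_{t_0+k}=d_k+\gamma(p_k+E). \tag{18}$$
Write the eigenvalues of $A$ as $\rho e^{\pm i\vartheta}$, so that $\rho^2=1-\gamma+\omega^2$. With $\omega'=\sqrt{\omega^2-\gamma^2/4}\ge\omega/2$, the recursion gives
$$d_k=\frac{\omega^2}{\omega'}E\rho^k\sin k\vartheta,\qquad d_k^2+\gamma p_kd_k+\omega^2p_k^2=\rho^{2k}\omega^2E^2 .$$

We check that this is the true trajectory. The quadratic form above also equals
$$\rho^2d_k^2+(\gamma-2\omega^2)p_{k+1}d_k+\omega^2p_{k+1}^2 .$$
At a first index with $p_{k+1}<-E$, both $p_{k+1}$ and $d_k$ would be negative, so this expression would exceed $\omega^2E^2$. Hence $y_{t_0+k}\ge0$ for all $k$. Also $|p_k|\le2E$ and $|d_k|\le2\omega E$, so (18) gives $|x_{t_0+k}|\le5E\le q$. Thus neither simplification changes the iterates.

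Let $J=\lfloor1/\gamma\rfloor$. For $k\le J$, we have $\rho^k\ge1/2$. Since $\vartheta\asymp\omega$ is small and $J\vartheta$ is large, the set
$$\mathcal K=\{0\le k\le J:\sin k\vartheta\ge1/2\}$$
has at least $J/4$ elements. For $k\in\mathcal K$, (18) gives $x_{t_0+k}\ge E/4$. Therefore
$$\Phi'(x_{t_0+k})=-q+\kappa x_{t_0+k}/16\ge\kappa\sqrt\alpha\,q/32 .$$

Sum (1) over the $N$ instances $t_0=0,\dots,N-1$. Since $J<2/\tau\le T$, inequality (16) yields
$$N\epsilon^2\gtrsim|\mathcal K|\,\kappa^2\alpha\Delta\gtrsim\frac{\kappa^3\tau\Delta}{\eta^2}\gtrsim\kappa^{3/2}\Delta .$$
This completes the proof. ∎

**Remark A.5.** The bounds from Steps 1–3 also hold for the best iterate. Let $N$ be less than a small constant times $\kappa\Delta/\epsilon^2+\kappa^j\Delta\sigma^2/(b\epsilon^4)$, and build the instances with $\Delta/2$ in place of $\Delta$.

If $N\le T$, the instance of Step 1 has $S_j(z_t)=2\epsilon$ for all $t<N$. Otherwise, an instance from Step 2 or Step 3 has $\mathbb ES_j(z_t)^2>2\epsilon^2$ for all $t>T$. In the case of Step 3, replace it by $d$ independent copies, each with variance $\sigma^2/d$.

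Take the direct sum with the instance of Step 1. Since $S_j^2$ is additive over direct sums, the law of large numbers gives $\min_{t<N}S_j(z_t)>\epsilon$ with probability at least $1/2$ for large $d$.

### A.6 Proof of Theorem 3.4

By (11), the last point of the first stage has $\mathbb ER\lesssim\epsilon^2/C$. Condition on this point, rename it $z_0$, and let $(u,v)$ be its anchor. Now $\eta=1/4$ and $\tau=\mu^2/16$. Put
$$s^2=\sigma^2/b',\qquad B=R(z_0)+\kappa s^2,$$
$$\delta_t=\mathbb E|y_t-y^*(x_t)|^2,\qquad\Gamma_t=\mathbb E|\nabla\Phi(x_t)|^2+\delta_t .$$

We begin with the descent and tracking estimates of Lin et al. (2020). The $2\kappa$-smoothness of $\Phi$ gives
$$\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-\tfrac\tau2\mathbb E|\nabla\Phi(x_t)|^2+\tfrac\tau2\delta_t+\kappa\tau^2s^2 .$$
The exact ascent step is a $(1-\mu/4)$-contraction, and $y^*$ is $\kappa$-Lipschitz. Young's inequality with parameter $\mu/4$ therefore gives
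$$\delta_{t+1}\le(1-\mu/4)\delta_t+s^2/8+5\kappa^3\tau^2(2\Gamma_t+s^2).$$
Since $40\kappa^4\tau^2\le1/4$, the quantity $U_t=\mathbb E\Phi(x_t)-\Phi(u)+\mu\delta_t/4$ satisfies
$$U_{t+1}\le U_t-\tfrac\tau4\Gamma_t+O(\tau B). \tag{19}$$

Next we bound $U_t$ in terms of $B$. Lemma A.2(i) gives $\mathbb E|x_t-u|^2\lesssim B$ for $t\le n$. Weak convexity of $\Phi$, applied at $u$ and at $x_t$, then gives
$$-O(B)\le U_t\le O\big(\sqrt{B\Gamma_t}+B\big)+\mu\Gamma_t/4. \tag{20}$$
Smoothness of $\Phi$ and the Lipschitz continuity of $y^*$ also give $U_0\lesssim\kappa B$.

Let $q_t=8\mu+\tau t\le10$, so that $q_{t+1}^2-q_t^2\le2\tau q_{t+1}$. By (19), (20), Young's inequality, and $q_{t+1}\ge8\mu$,
$$q_{t+1}^2U_{t+1}-q_t^2U_t\le-\tfrac\tau8q_{t+1}^2\Gamma_t+O(\tau B).$$
Summing over $t<n$ gives $\tau\sum_{t<n}q_{t+1}^2\Gamma_t\lesssim B+\mu^2\kappa B\lesssim B$.

On $I_n$ we have $q_{t+1}\ge1/2$, and $\tau|I_n|\asymp1$. Removing the conditioning, we obtain $\mathbb E|\nabla\Phi(\hat x)|^2\lesssim\mathbb EB\lesssim\epsilon^2/C$. This is at most $\epsilon^2$ for large $C$. The number of oracle calls is at most $bN+b'n$, which has the stated order. ∎

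### A.7 Proof of Proposition 3.5

We use the following theorem of Arjevani et al. (2023). Consider $L$-smooth functions $F$, in arbitrary dimension, with $F(0)-\inf F\le\Delta_F$ and an unbiased gradient oracle of variance at most $\sigma_F^2$. If $\epsilon^2\le cL\Delta_F$, every randomized algorithm needs $\Omega(L\Delta_F\sigma_F^2/\epsilon^4)$ calls to guarantee $\mathbb E|\nabla F(\hat x)|\le\epsilon$.

Take $L=1/8$, $\Delta_F=\Delta/3$, $\beta=\sqrt{8\mu}\le1$, and $\sigma_F=\sigma/\beta$. Without constraints, define
$$f(x,y)=F(\beta y)-\tfrac18|\beta y-x|^2,\qquad z_0=0 .$$
This function is $1$-smooth and $\mu$-strongly concave in $y$. One oracle call for $F$ simulates one call for $f$ with variance at most $\sigma^2$.

We have $\Phi\ge F$ and $\Phi(0)-F(0)\le4|\nabla F(0)|^2\le\Delta_F$. Hence (A2) holds.

With $w=\beta y^*(x)$, we have $\nabla\Phi(x)=\nabla F(w)=(w-x)/4$. Thus $|\nabla F(x)|\le\frac32S_3$. Applying this inequality at the proximal point $u$, which satisfies $|x-u|=S_1/2$, gives $|\nabla F(x)|\le2S_1$.

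An algorithm as in the proposition therefore guarantees $\mathbb E|\nabla F(\hat x)|\le2\epsilon$. Since $\sigma_F^2=\kappa\sigma^2/8$, the claim follows. ∎
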